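# Dropout Has Critical Dimension Four: Scaling Laws for Wide Attention Networks at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout removes the critical point of a wide multilayer perceptron (MLP). We ask whether it still does so when attention can average the masks over tokens. We work at initialization, with infinitely wide post-normalized networks, dropout in the feed-forward branch, and a bias variance that can tune this branch through criticality. Each input consists of a shared topic and independent token noise.

For fixed translation-invariant attention weights, we prove that the critical point survives weak dropout exactly when two random walks following those weights have a finite expected number of intersections. For local attention on a lattice, this means dimension greater than four. In that case a shift of the bias restores an infinite correlation length. Otherwise the signal decays exponentially, even if the bias is retuned in every layer. One formula bounds the best correlation length from both sides in every geometry, and gives the known MLP exponents in dimension zero. For full attention over $T$ tokens, including random softmax attention with infinitely many heads, the best correlation length at a fixed weak dropout rate grows as $\sqrt T$.

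## 1 Introduction

How deep can a random network be before dropout erases the difference between its inputs? Without dropout, a wide network can be placed at the edge of chaos, where this difference decays only as a power of depth (Poole et al., 2016; Hayou et al., 2019). Schoenholz et al. (2017) found that any amount of dropout destroys this critical point. Fernandez Sarmiento (2026) treated dropout as an external field $h$ and obtained the resulting correlation length: $h^{-1/2}$ for smooth activations and $h^{-1/3}$ for kinked ones. That theory covers MLPs and leaves attention open.

Attention introduces two competing effects. Different tokens receive independent masks, so averaging over tokens suppresses the noise and keeps what the tokens share. The same averaging spreads each mask over its neighbours, where the next nonlinearity turns it into further noise. Which effect wins?

We show that the return probabilities $q_j$ of a random walk along the attention weights decide the answer. In the model of Sec. 2, with fixed attention weights, a critical point exists at weak dropout if and only if $\sum_j(j+1)q_j<\infty$. When the sum converges, smooth and kinked activations share the same relaxation exponent. When it diverges, its partial sums determine the largest attainable correlation length (Table 1). For full attention, this length grows as the square root of the context length. All these results concern the topic of a sequence, at infinite width and before training. They cover tanh, GELU and shifted ReLU. Unshifted ReLU cannot be tuned past its dropout-free edge and is excluded.

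Earlier signal-propagation theories of Transformers study rank collapse and the angle between tokens within a sequence (Noci et al., 2022; Cowsik et al., 2024; Giorlandino & Goldt, 2025). Kedia et al. (2024) include dropout in their moment formulas. We follow the angle between different sequences under independent masks, using the wide attention limits of Yang (2019) and Hron et al. (2020).

The closest mathematical work concerns the equation $-\Delta w=w^2+h\delta$. Green function criteria for such equations go back to Brezis & Cabré (1998) and Kalton & Verbitsky (1999); see Gu et al. (2026) for graphs. Dimension four and the exponent $2/(4-D)$ also govern the local time of critical branching random walk (Angel et al., 2021). We borrow the Green function viewpoint from this literature, and our upper bound adapts Picone's classical inequality. A network adds two difficulties. Normalization feeds the solution back into the coefficients, which therefore change with depth. For a kinked activation, the quadratic coefficient also diverges as the noise vanishes.

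## 2 Mean-Field Theory Background

**Architecture.** Tokens are indexed by a finite or countable group $\Gamma$ with identity $o$, and $\delta$ is the indicator of $o$. The attention weights form a probability distribution $P$ on $\Gamma$. We assume that $\Gamma$ is abelian or that $P(r)=P(r^{-1})$. This includes causal attention on $\mathbb Z$, windows on images, neighbour averaging on Cayley graphs, and uniform attention over $T$ tokens.

Write $\operatorname{Norm}(x)=\sqrt N x/|x|$ for $x\in\mathbb R^N$. Block $\ell=0,1,\dots$ maps $(x_s)$ to $(x_s^+)$ by

$$
\begin{aligned}
y_s&=\operatorname{Norm}\Big(x_s+\sigma_wW'\big(\rho^{-1}p_s\odot\phi(Wx_s)\big)+\sigma_{b,\ell}\,b\Big),\\
x_s^+&=\operatorname{Norm}\Big(\sqrt{1-a}\,y_s+\sqrt a\,V\sum_rP(r)\,y_{sr}\Big).
\end{aligned}\tag{1}
$$

Here $0<a<1$ and $\sigma_w>0$. Matrix entries are $\mathcal N(0,1/N)$, the entries of $b$ are $\mathcal N(0,1)$, and the masks $p_s$ have Bernoulli$(\rho)$ entries. All are independent and drawn anew in each block. Different passes share the weights and have independent masks.

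We call (1) *positional attention*. It is the form attention takes at initialization when query–key products are scaled by $1/N$, so that only a positional bias remains in the logits.

We also treat *softmax attention* at the usual scale. Here $\Gamma$ is cyclic of order $T\ge2$ and $P$ is uniform. The term $V\sum_rP(r)y_{sr}$ is replaced by $H^{-1/2}\sum_{i\le H}V_i\sum_rA^i_{sr}y_r$, where $A^i_{s\cdot}$ is the softmax over $r$ of $\sigma_AN^{-1/2}(W_i^Qy_s)\cdot(W_i^Ky_r)$. The number $H$ of independent heads tends to infinity with $N$, and $\sigma_A>0$ is any fixed number.

**Field and detuning.** For standard Gaussians $z,z'$ of correlation $c$, set

$$
F_t(c)=\frac{c+\sigma_w^2\,\mathbb E[\phi(z)\phi(z')]+\sigma_b^2}{1+\sigma_w^2\,\mathbb E\phi'(z)^2},
\qquad
h=\frac{1-\rho}{\rho}\,\frac{\sigma_w^2\,\mathbb E\phi(z)^2}{1+\sigma_w^2\,\mathbb E\phi'(z)^2}.
$$

We parametrize the bias variance by the detuning $t=1-F_t(1)$. Then $F_t=F-t$, where $F$ does not depend on the bias and $F(1)=F'(1)=1$. The dropout-free edge of chaos is $t=0$.

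Throughout, $0<h\le1$ and $\phi$ is Lipschitz, with

$$
\mathbb E\phi'(z)^2>\mathbb E\phi(z)^2,
\qquad
F''(1-m)\asymp m^{\zeta-1}\quad(m\to0),
\qquad \zeta\in\{1,\tfrac12\}.\tag{2}
$$

The smooth class has $\zeta=1$ and includes tanh and GELU. The kinked class has $\zeta=\frac12$ and includes hard-tanh and $\operatorname{ReLU}(z-z_0)$ for every $z_0>0$.

The first condition in (2) says that zero bias corresponds to a positive detuning $t_{\max}$. Fix any $\bar t\in(0,t_{\max})$. A *tuning* is an arbitrary sequence $t_\ell\le\bar t$, that is, a sequence of bias variances with a fixed positive lower bound.

**Inputs.** An input has tokens $x_s=\operatorname{Norm}(\sqrt{c_0}\,\tau+\sqrt{1-c_0}\,z_s)$, with $0<c_0\le1$. The topic $\tau$ and the token noises $z_s$ are independent standard Gaussian vectors, and each pass has fresh token noise. We compare two topics of correlation $1-d_0$, with $0<d_0\le1$. The phrase "every input" means every such $c_0,d_0$.

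**Recursions.** As $N\to\infty$, normalized inner products after $\ell$ blocks converge in probability to:

- $K_\ell(r)$, between tokens $s$ and $sr$ of one pass;
- $c_\ell$, between tokens of two passes with the same topic;
- $c_\ell'$, between tokens of two passes with different topics.

For positional attention, App. A.1 gives

$$
K_{\ell+1}=\frac{\mathcal Q\,[F_{t_\ell}(K_\ell)+h\delta]}{Z_\ell},
\qquad
c_{\ell+1}=\frac{F_{t_\ell}(c_\ell)}{Z_\ell},
\qquad
c'_{\ell+1}=\frac{F_{t_\ell}(c'_\ell)}{Z_\ell},\tag{3}
$$

where $Z_\ell$ enforces $K_{\ell+1}(o)=1$ and

$$
\mathcal Qf(r)=(1-a)f(r)+a\sum_{r_1,r_2}P(r_1)P(r_2)\,f(r_1^{-1}rr_2).
$$

Softmax attention adds one term to the first recursion (App. A.2). We define the signal and its correlation length by

$$
d_\ell=1-\frac{c'_\ell}{c_\ell},
\qquad
\xi^{-1}=\liminf_{L\to\infty}\Big(-\frac1L\log d_L\Big).
$$

Thus $d_\ell$ is the cosine distance between the mean representations of the two topics. With one token and $c_0=1$, it is the usual MLP signal. We write $\xi_{\max}$ for the supremum of $\xi$ over tunings.

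## 3 Token Geometry and Critical Scaling under Dropout

### 3.1 A Scaling Law for Every Geometry

Let $q_j=(\mathcal Q^j\delta)(o)$. This is the $j$-step return probability of the walk with step law $(1-a)\delta+aP*\check P$, where $\check P(r)=P(r^{-1})$. For real $n\ge1$, define

$$
G_n=\sum_{0\le j<n}q_j,
\qquad
B_n=\sum_{0\le j<n}(j+1)q_j,
\qquad
\Psi_n=G_n^{\zeta-1}B_n.
$$

Since $B_n/G_n$ is nondecreasing and at least one, $\Psi_n=(B_n/G_n)^{1-\zeta}B_n^\zeta$ is nondecreasing. Its limit $\Psi_\infty$ is finite exactly when $B_\infty$ is finite. The sum $B_\infty=\sum_{i,j\ge0}q_{i+j}$ is the expected number of intersections of two independent walks from the same token, counted over pairs of times.

A heuristic explains these quantities. Over $n$ layers, the masks build up an excess correlation $w\approx h\sum_{j<n}\mathcal Q^j\delta$ between tokens. Its height is $hG_n$, so the relevant curvature of $F$ is $(hG_n)^{\zeta-1}$. The nonlinearity then produces new noise of total mass $(hG_n)^{\zeta-1}\|w\|_2^2\approx h\cdot h^\zeta\Psi_n$ per layer. This overtakes the original source when $h^\zeta\Psi_n\approx1$. Our first theorem proves that this depth is the best correlation length.

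**Theorem 1 (Scaling law).** *Consider either form of attention under the assumptions of Sec. 2. There is a constant $C_*$, depending only on $\phi,\sigma_w,a,\bar t$ and $\sigma_A$, with the following properties.*

*(a) If an integer $n$ satisfies $h^\zeta\Psi_n\ge C_*$, then for every tuning, input and depth,*
$$
d_L\le\frac{C_*\,n}{h\,q_n}\,e^{-L/n}.
$$
*In particular, $\xi_{\max}\le n$.*

*(b) If $n\in[1,\infty]$ satisfies $h^\zeta\Psi_n\le1/C_*$, then there is a tuning, constant after the first block, for which $\xi=n$ on every input.*

The constant does not depend on $\Gamma$, $P$ or $T$. Part (a) is proved in App. B and part (b) in App. C.

### 3.2 Critical Dimension and Critical Exponents

**Theorem 2 (Survival of the critical point).** *Consider positional attention under the assumptions of Sec. 2.*

*(a) If $B_\infty=\infty$, then $\xi_{\max}<\infty$ for every $h\in(0,1]$.*

*(b) If $B_\infty<\infty$, there is $h_0>0$ such that each $h\in(0,h_0]$ has a critical detuning $t_c\asymp h^\zeta$. With the same detuning $t$ in all blocks, and for every input,*
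$$
\xi\asymp\frac1{t_c-t}\quad(-1\le t<t_c),
\qquad\qquad
\lim_{L\to\infty}L\,d_L\asymp h^{1-\zeta}\quad(t=t_c).
$$
*The limit exists and does not depend on the input. Here $h_0$ and the implied constants may depend on $P$.*

In case (b), weak dropout only shifts the critical point. Both activation classes then have $\nu_t=1$ and $\theta_{\rm rel}=1$ in the notation of Fernandez Sarmiento (2026), whereas a kinked MLP without dropout has $\theta_{\rm rel}=2$. The reason is that the critical correlation lies strictly below one, where $F$ is smooth.

The surviving signal can be read from a single pass with dropout active. The function $K_L-c_L$ is summable (App. A.3), so pooling over many tokens removes the noise. In the limit, two pooled outputs have normalized squared distance $0$ if their topics agree and $2c_Ld_L$ if they differ. At $t_c$, the latter is of order $1/L$.

When $q_j\asymp(j+1)^{-D/2}$, Theorem 1 gives Table 1.

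**Table 1.** The order of $\xi_{\max}$ as $h\to0$. The first row contains the exponents of Fernandez Sarmiento (2026). Theorem 1(a) shows that no tuning improves them.

| Dimension $D$ | Smooth activation | Kinked activation |
|---|---|---|
| $0$ (MLP) | $h^{-1/2}$ | $h^{-1/3}$ |
| $1$ | $h^{-2/3}$ | $h^{-2/5}$ |
| $2$ | $h^{-1}$ | $(h^{-1}\log h^{-1})^{1/2}$ |
| $3$ | $h^{-2}$ | $h^{-1}$ |
| $4$ | $\exp\Theta(h^{-1})$ | $\exp\Theta(h^{-1/2})$ |
| $>4$ | $\infty$ | $\infty$ |

The return probabilities in App. D give three further consequences.

- A finite window on $\mathbb Z^D$, extending in every direction, keeps its critical point exactly when $D\ge5$. Local attention on text, images and video therefore loses it.
- On $\mathbb Z$, weights decaying as $|r|^{-\gamma}$, either causal or two-sided, keep it exactly when $1<\gamma<3/2$.
- Neighbour averaging on the Cayley graph of a finitely generated group keeps it exactly when volume growth is faster than quartic.

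Convolutions with independent filter taps act as the identity on translation-invariant covariances (Xiao et al., 2018). They belong to the first row in any spatial dimension, in line with the expectation for CNNs in Fernandez Sarmiento (2026).

### 3.3 Full Attention and Context Length

**Theorem 3 (Context length).** *Consider uniform positional attention or softmax attention over $T$ tokens, under the assumptions of Sec. 2. There is $h_0>0$ such that, uniformly in $T$ and $h\le h_0$,*
$$
\xi_{\max}\asymp\max\Big\{(T/h^\zeta)^{1/2},\ (T/h)^{\zeta/(1+\zeta)}\Big\}.
$$
*For each such $h$ and all sufficiently large $T$, a single detuning used in every block gives $\xi\asymp(T/h^\zeta)^{1/2}$ on every input.*

At a fixed weak dropout rate, both classes therefore reach depth of order $\sqrt T$. Retuning is essential here. With $t_\ell\equiv0$, every geometry has $\xi=O(h^{-\zeta})$ (App. A.3).

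## 4 Conclusions

Whether dropout destroys the critical point depends on how a network shares information between tokens. In our model, the MLP is the zero-dimensional member of a family with critical dimension four. Above that dimension, weak uniform dropout leaves the correlation length infinite once the bias is shifted. With full attention, the depth limit recedes as the context grows.

This also bears on scheduling. The argument of Fernandez Sarmiento (2026) for concentrating dropout in a few layers uses the concavity of the MLP decay rates $h^{1/2}$ and $h^{1/3}$. Table 1 shows that this concavity depends on geometry. For smooth activations, the best decay rate is of order $h$ in two dimensions and $h^2$ in three.

## 5 Limitations

We send the width to infinity before the depth and make no claim about trained networks. The signal is the topic of a sequence, and we do not follow individual tokens or arbitrary inputs. Content-dependent attention is covered only when it is full, with infinitely many heads and a fixed logit scale. We do not treat pre-normalized blocks, dropout in the attention branch, or the behaviour beyond $t_c$. The lower bounds require weak dropout, and we have not optimized their constants.

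## A Mean-Field Recursions and Block Estimates

Unless stated otherwise, constants depend only on $\phi,\sigma_w,a,\bar t,\sigma_A$. Inequalities between functions are pointwise, and norms use counting measure on $\Gamma$.

A real function $f$ is *positive definite* (PD) if $(f(s^{-1}s'))_{s,s'}$ is a Gram matrix. In that case $\|f\|_\infty=f(o)$. Pointwise products of PD functions are PD by Schur's theorem. For softmax attention, we only use functions that are constant off $o$. Every map below preserves this class.

By the Hermite expansion, $F$ has nonnegative Taylor coefficients. The residual connection gives $F'(0)>0$, and convexity gives $F(c)\ge c$ on $[0,1]$.

### A.1 The Infinite-Width Limit

Fix finitely many tokens from finitely many passes, and condition on the input of a block. The vectors $Wx_s$ have independent Gaussian coordinates, whose covariance across tokens is the current Gram matrix. The law of large numbers gives the inner products of the masked activations. The masks contribute a factor $1/\rho$ for the same token in the same pass, and a factor $1$ otherwise.

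The same argument applies to $W'$ and $V$, and cross terms between a residual and its branch vanish. Normalized inner products are bounded by one, so sums against $P\otimes P$ pass to the limit. Induction on $\ell$ proves (3).

For softmax attention, let $\widehat K$ be the limiting Gram matrix of the $y_s$. By the central limit theorem, the logits of each head converge to centered Gaussians with covariance $\sigma_A^2\widehat K_{ss'}\widehat K_{rr'}$. The law of large numbers over heads gives the branch covariance $\mathbb E[A\widehat KA^\top]$, as in Hron et al. (2020). Between different passes, $\widehat K$ is constant, so the stochastic matrices $A$ leave it unchanged. The recursions for $c_\ell$ and $c'_\ell$ in (3) therefore still hold.

**The mixing operator.** The operator $\mathcal Q$ is Markov, and our assumption on $(\Gamma,P)$ makes it symmetric. Hence it preserves sums. It preserves PD functions, because averaging vectors produces another Gram matrix. Also, $\mathcal Qf\ge(1-a)f$ for $f\ge0$. It follows that

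$$
\|\mathcal Q^j\delta\|_\infty=q_j,
\qquad
(1-a)q_j\le q_{j+1}\le q_j,
\qquad
\langle\mathcal Q^i\delta,\mathcal Q^j\delta\rangle=q_{i+j}.
$$

For every summable PD function $f$,

$$
\|\mathcal Q^jf\|_\infty=(\mathcal Q^jf)(o)=\langle\mathcal Q^j\delta,f\rangle\le q_j\|f\|_1.\tag{4}
$$

### A.2 The Excess Correlation

Put $w_\ell=K_\ell/c_\ell-1$ and $\mu_\ell=w_\ell(o)$, so that $c_\ell=1/(1+\mu_\ell)$. For any nonnegative PD function $w$, write $\mu=w(o)$ and $c=1/(1+\mu)$, and define

$$
\Lambda_t(\mu)=\frac{cF'(c)}{F_t(c)},
\qquad
J(w)=\frac{F(c+cw)-F(c)-cwF'(c)+h\delta}{cF'(c)}.
$$

Set $\lambda_\ell=\Lambda_{t_\ell}(\mu_\ell)$. Dividing the first recursion in (3) by the second eliminates $Z_\ell$:

$$
\bar w_\ell=\frac{F(c_\ell+c_\ell w_\ell)-F(c_\ell)+h\delta}{F_{t_\ell}(c_\ell)}=\lambda_\ell\big(w_\ell+J(w_\ell)\big),
\qquad
w_{\ell+1}=\mathcal Q\bar w_\ell+S(\bar w_\ell).\tag{5}
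$$

Here $\bar w_\ell$ is the excess correlation of the $y_s$. For positional attention, $S=0$. For softmax attention, $S$ is the correction described next.

**Lemma 1.** *For softmax attention and nonnegative PD functions $f,f'$, the function $S(f)$ is PD, and*
$$
0\le S(f)\le Cf(o)^2/T,
\qquad
|S(f)-S(f')|\le C\|f-f'\|_\infty\,\mathcal Q(f+f').
$$

*Proof.* Write $f$ as a constant plus $\nu\delta$, where $0\le\nu\le f(o)$. The matrix $\widehat K$ is proportional to $1+f$, so its off-diagonal value is $k=1-\nu/(1+f(o))$.

Logits that are constant along a row do not affect the softmax. After removing them, the logits are independent across columns. Their variance is $\alpha=\sigma_A^2(1-k)$, and their covariance between two rows is $k\alpha$.

For two such rows with variance $\alpha$ and covariance $\beta\in[0,\alpha]$, let $A,A'$ be the softmax vectors and put $I(\alpha,\beta)=T\,\mathbb E\sum_rA_rA'_r$. Subtracting the contribution of uniform attention gives

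$$
S(f)(o)=\frac{a\nu}{T}\big(I(\alpha,\alpha)-1\big),
\qquad
S(f)(r)=\frac{a\nu}{T}\big(I(\alpha,k\alpha)-1\big)\quad(r\ne o).
$$

Independence gives $I(\alpha,0)=1$. The Hermite expansion shows that $I$ is nondecreasing in $\beta$. Hence $S(f)(o)\ge S(f)(r)\ge0$, and $S(f)$ is PD.

The derivatives of the softmax are

$$
\partial_uA_r=A_r(\delta_{ru}-A_u),
\qquad
\partial_u^2A_r=A_r\big[(\delta_{ru}-A_u)^2-A_u(1-A_u)\big].
$$

Since $\sum_u(\delta_{ru}-A_u)^2\le2$, Gaussian integration by parts gives $|\partial_\alpha I|,|\partial_\beta I|\le2I$. Thus $I\le e^{2\beta}$, and $I$ is Lipschitz on $0\le\beta\le\alpha\le\sigma_A^2$, uniformly in $T$. In particular $I-1\le C\nu$, which proves the first bound.

Both $\nu$ and $k$ are Lipschitz functions of $f$ in the supremum norm. Therefore $|S(f)-S(f')|\le C\|f-f'\|_\infty(\nu+\nu')/T$. The second bound follows because $\mathcal Qf\ge a\nu/T$. ∎

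### A.3 Estimates for One Block

In both models $Z_\ell\le F_{t_\ell}(1)+h$. Since $F(0)\ge t_{\max}$,

$$
c_{\ell+1}\ge\frac{F(0)-t_\ell}{2-t_\ell}\ge\frac{t_{\max}-\bar t}{2}.
$$

So there are constants $\bar\mu,\bar\lambda\ge1$ with $0<\mu_\ell\le\bar\mu$ and $0<\lambda_\ell\le\bar\lambda$ for all $\ell\ge1$. Write (5) as

$$
w_{\ell+1}=\lambda_\ell\mathcal Qw_\ell+R_{\lambda_\ell}(w_\ell),
\qquad
R_\lambda(w)=\lambda\mathcal QJ(w)+S\big(\lambda(w+J(w))\big).\tag{6}
$$

**Lemma 2.** *Let $w,w'$ be nonnegative and PD, with values $\mu,\mu'\in(0,\bar\mu]$ at $o$. Let $\lambda,\lambda'\in(0,\bar\lambda]$ and $t\le\bar t$. There are constants $\kappa_1,C>0$ such that:*

1. *$R_\lambda(w)$ is PD, and $R_\lambda(w)\ge\lambda\mathcal Q(h\delta+\kappa_1\mu^{\zeta-1}w^2)$.*
2. *$\|R_\lambda(w)\|_1\le C(h+\mu^{\zeta-1}\|w\|_2^2)$.*
3. *$|R_\lambda(w)-R_{\lambda'}(w')|\le C\big(\mu'^{\,\zeta-1}\|w-w'\|_\infty+|\lambda-\lambda'|\big)\,\mathcal Q(w+w'+h\delta)$.*
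4. *$|\Lambda_t(\mu)-\Lambda_t(\mu')|\le C\mu'^{\,\zeta-1}|\mu-\mu'|$.*

*Proof.* Write $J(w)=E(\mu,w)+h\delta/(cF'(c))$, where $E$ is a scalar function on the triangle $0\le w\le\mu\le\bar\mu$. For $0\le u\le1-c$, convexity of $F'$ gives

$$
uF''(c)\le F'(c+u)-F'(c)\le u\,\frac{1-F'(c)}{1-c}.
$$

By (2), both outer terms are comparable to $\mu^{\zeta-1}u$. Hence $E\asymp\mu^{\zeta-1}w^2$, and in particular $E\le Cw$.

Expanding $F$ around $c$ writes $E$ as a nonnegative combination of powers of $w$, so $J(w)$ is PD. Together with $cF'(c)\le1$ and Lemma 1, this proves item 1. It also proves item 2, since the term $S$ has total mass at most $C(\mu+h)^2$.

For the differences, the numerator of $E$ has partial derivatives

$$
c\big(F'(c+cw)-F'(c)\big)
\quad\text{and}\quad
(1+w)\big(F'(c+cw)-F'(c)\big)-cwF''(c)
$$

with respect to $w$ and $c$. Both are $O(\mu^{\zeta-1}w)$. The derivatives of $1/(cF'(c))$ and of $\Lambda_t$ are $O(\mu^{\zeta-1})$. Thus $|\nabla E|\le C\mu^{\zeta-1}w$.

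Integrate these bounds along the segment from $(\mu',w'(r))$ to $(\mu,w(r))$. At parameter $s$, its first coordinate is at least $(1-s)\mu'$, and $\int_0^1(1-s)^{\zeta-1}ds=1/\zeta$. This gives item 4 and

$$
|J(w)-J(w')|\le C\mu'^{\,\zeta-1}\|w-w'\|_\infty\,(w+w'+h\delta).
$$

Since $J(w)\le C(w+h\delta)$, item 3 follows for the term $\lambda\mathcal QJ$.

The two arguments of $S$ have sum at most $C(w+w'+h\delta)$. Their uniform distance is at most $C(\mu'^{\,\zeta-1}\|w-w'\|_\infty+|\lambda-\lambda'|)$. Lemma 1 completes item 3. ∎

**The first block.** Our inputs give $\bar w_0=\nu_0\delta$. By (5), and by Lemma 1 with $f'=0$,

$$
w_1\le C\nu_0\,\mathcal Q\delta,
\qquad
\nu_0=\frac{1-F(c_0)+h}{F_{t_0}(c_0)}\le C.\tag{7}
$$

By induction, every $w_\ell$ is nonnegative, PD and summable.

**The signal.** From (3) and Taylor's formula, $d_\ell\in(0,1]$ satisfies

$$
d_{\ell+1}=\lambda_\ell d_\ell(1-\varkappa_\ell d_\ell),
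\qquad
\varkappa_\ell=\frac{c_\ell}{F'(c_\ell)}\int_0^1(1-s)F''\big(c_\ell(1-sd_\ell)\big)\,ds.\tag{8}
$$

With $\Pi_L=\prod_{\ell=1}^{L-1}\lambda_\ell$, we therefore have $d_L\le\Pi_L$.

If $t_\ell\equiv0$, then (5) gives $\mu_\ell\ge(1-a)h$ for $\ell\ge1$. Hence $\lambda_\ell\le F'(c_\ell)\le1-h^\zeta/C$, which proves the remark after Theorem 3.

## B The Upper Bound on the Correlation Length

We prove Theorem 1(a). The argument does not require the recursion to approach a fixed point.

Decrease $\kappa_1$ so that $\kappa_1\bar\mu^\zeta\le1$, and put $\gamma_\ell=\kappa_1\mu_\ell^{\zeta-1}$. For $\ell\ge1$ we have $\gamma_\ell w_\ell\le1$, and Lemma 2 gives

$$
w_{\ell+1}\ge\lambda_\ell\,\mathcal Q\big(w_\ell+\gamma_\ell w_\ell^2+h\delta\big).\tag{9}
$$

Fix a starting layer $s\ge2$. For $\ell\ge s$, define

$$
v_\ell=\sum_{j=1}^{\min(\ell-s,\,n)}\mathcal Q^j\delta,
\qquad
Y_\ell=\Pi_\ell\sum_r\frac{v_\ell(r)^2}{w_\ell(r)},
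$$

with the convention $0/0=0$. Then $Y_s=0$, $v_{\ell+1}\le\mathcal Q(v_\ell+\delta)$, and $v_\ell(o)\le G_n$. For $\ell\ge s+n$,

$$
\|v_\ell\|_2^2=\sum_{i,j=1}^nq_{i+j}\ge(1-a)^2B_n.\tag{10}
$$

Cauchy–Schwarz gives $(\mathcal Qu)^2/\mathcal Qf\le\mathcal Q(u^2/f)$ for nonnegative $u,f$. Since $\mathcal Q$ preserves sums, (9) yields

$$
Y_{\ell+1}\le\Pi_\ell\sum_r\frac{(v_\ell+\delta)^2}{w_\ell+\gamma_\ell w_\ell^2+h\delta}.
$$

First omit the two terms containing $\delta$. At each site,

$$
\frac{v^2}{w+\gamma w^2}=\frac{v^2}{w}-\frac{\gamma v^2}{1+\gamma w}\le\frac{v^2}{w}-\frac\gamma2v^2.
$$

Restoring those terms changes only the site $o$. There, put $u=\mu_\ell+\gamma_\ell\mu_\ell^2\ge\mu_\ell$ and $v=v_\ell(o)$. Then

$$
\frac{(v+1)^2}{u+h}-\frac{v^2}{u}
\le\min\Big\{\frac1h,\ \frac{3G_n}{\mu_\ell}\Big\}
\le3h^{-\zeta}G_n^{1-\zeta}\mu_\ell^{\zeta-1}.
$$

The bound $1/h$ is Cauchy–Schwarz, and the bound $3G_n/\mu_\ell$ comes from dropping $h$. The last step bounds a minimum by a weighted geometric mean.

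The gain and the loss now carry the same weight $\omega_\ell=\Pi_\ell\mu_\ell^{\zeta-1}$. With $U=3h^{-\zeta}G_n^{1-\zeta}$,

$$
Y_{\ell+1}\le Y_\ell+\omega_\ell\Big(U-\frac{\kappa_1}{2}\|v_\ell\|_2^2\Big).
$$

In particular every $Y_\ell$ is finite. Suppose that $h^\zeta\Psi_n\ge18/(\kappa_1(1-a)^2)$. By (10), the bracket is at most $-2U$ once $\ell\ge s+n$. Since $Y_s=0$ and $Y_\ell\ge0$, summing over layers gives

$$
2\sum_{\ell\ge s+n}\omega_\ell\le\sum_{s\le\ell<s+n}\omega_\ell.
$$

This holds for every $s\ge2$. The tails $\Sigma_s=\sum_{\ell\ge s}\omega_\ell$ are therefore finite, and

$$
\Sigma_{s+n}\le\tfrac13\Sigma_s,
\qquad
\Sigma_2\le\tfrac32\sum_{\ell=2}^{n+1}\omega_\ell.
$$

Iterating (9) gives $w_\ell\ge h\Pi_\ell\mathcal Q^{\ell-1}\delta$ for $\ell\ge2$. Evaluating at $o$ shows that $\omega_\ell\le\bar\mu^\zeta/(hq_{\ell-1})$, so $\Sigma_2\le Cn/(hq_n)$. For $L\ge2$, we conclude that

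$$
d_L\le\Pi_L\le\bar\mu^{1-\zeta}\omega_L\le C\,\Sigma_2\,3^{-\lfloor(L-2)/n\rfloor}\le\frac{Cn}{hq_n}\,e^{-L/n}.
$$

For $L<2$, the bound follows from $d_L\le1$. ∎

If $B_\infty=\infty$, then $\Psi_n\to\infty$, so this also proves Theorem 2(a).

## C Construction of the Critical Point

Fix $n\in[1,\infty]$ with $h^\zeta\Psi_n\le\epsilon$, where $\epsilon$ is a small constant. Put

$$
\lambda=e^{-1/n},
\qquad
g=(hG_n)^{\zeta-1},
\qquad
\mathcal G=\sum_{j\ge0}\lambda^j\mathcal Q^j.
$$

The hypothesis reads $ghB_n\le\epsilon$. Since $B_n\ge G_n$, it implies $(hG_n)^\zeta\le\epsilon$. We first construct a stationary profile with multiplier $\lambda$, and then show that the network converges to it.

### C.1 A Stationary Profile

Because $q_j$ is nonincreasing,

$$
G_n/e\le\sum_j\lambda^jq_j\le CG_n,
\qquad
\sum_j(j+1)\lambda^jq_j\le CB_n.
$$

For a nonnegative, summable PD function $f$, (4) therefore gives

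$$
\|\mathcal Gf\|_\infty\le CG_n\|f\|_1,
\qquad
\|\mathcal G^2f\|_\infty\le CB_n\|f\|_1,
\qquad
\|\mathcal Gf\|_2^2=\langle\mathcal G^2f,f\rangle\le CB_n\|f\|_1^2.\tag{11}
$$

Let $\kappa_2=(1-a)e^{-2}$. Let $\mathcal K$ be the set of nonnegative PD functions $w$ satisfying

$$
\kappa_2hG_n\le w(o)\le MhG_n,
\qquad
\|\mathcal Gw\|_\infty\le MhB_n,
\qquad
\|w\|_2^2\le M^2h^2B_n.
$$

We choose the constant $M$ large, and then $\epsilon$ small in terms of $M$. The set $\mathcal K$ contains $h\mathcal G\delta$. By Fatou's lemma, it is closed in the supremum norm. Its elements satisfy $w(o)\le\bar\mu$, $w(o)^{\zeta-1}\le Cg$ and $h\delta\le w/\kappa_2$.

The map $w\mapsto\mathcal GR_\lambda(w)$ sends $\mathcal K$ into itself. Indeed, Lemma 2 gives

$$
\|R_\lambda(w)\|_1\le Ch(1+M^2\epsilon)\le2Ch,
$$

and (11) then gives the three upper bounds. The lower bound follows from $R_\lambda(w)\ge(1-a)h\delta/e$.

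The map is a contraction, since item 3 of Lemma 2 gives

$$
\|\mathcal GR_\lambda(w)-\mathcal GR_\lambda(w')\|_\infty
\le Cg\,\|w-w'\|_\infty\,\|\mathcal G(w+w')\|_\infty
\le CM\epsilon\,\|w-w'\|_\infty.
$$

Its fixed point $w_*$ satisfies $w_*=\lambda\mathcal Qw_*+R_\lambda(w_*)$. Put $\mu_*=w_*(o)$ and $c_*=1/(1+\mu_*)$, and choose

$$
t(\lambda)=F(c_*)-\frac{c_*F'(c_*)}{\lambda}.\tag{12}
$$

Then $\Lambda_{t(\lambda)}(\mu_*)=\lambda$, so $w_*$ is stationary for (6). Moreover,

$$
t(\lambda)\le F(c_*)-c_*F'(c_*)=\int_{c_*}^1cF''(c)\,dc\asymp(hG_n)^\zeta,\tag{13}
$$

with equality in the first step when $\lambda=1$. Hence $t(\lambda)\le\bar t$ for small $\epsilon$.

### C.2 Convergence and Relaxation

**Lemma 3.** *There is a constant $\eta>0$ such that the following holds when $\epsilon$ is small enough. Suppose that, for some $k\ge1$,*
$$
g\,(\mathcal Gw_k)(o)\le\eta,\tag{14}
$$
*and that $t_\ell=t(\lambda)$ for all $\ell\ge k$. If $n<\infty$, then $e^{L/n}d_L$ has a finite positive limit. If $n=\infty$, then*
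$$
L\,d_L\to\frac{2F'(c_*)}{c_*F''(c_*)}.
$$

*Proof.* Put $\Delta_\ell=|w_\ell-w_*|$ and $b_\ell=g\|\Delta_\ell\|_\infty$. Item 4 of Lemma 2 gives $|\lambda_\ell-\lambda|\le Cb_\ell$.

Subtract the stationary equation from (6) and apply item 3. Using $w_\ell\le w_*+\Delta_\ell$, $h\delta\le w_*/\kappa_2$ and $\lambda\ge1/e$, we get

$$
\Delta_{\ell+1}\le(1+Cb_\ell)\,\lambda\mathcal Q\Delta_\ell+Cb_\ell\,\lambda\mathcal Qw_*.
$$

Let $X_L=\sum_{\ell=k}^Lb_\ell$, with $X_{k-1}=0$. Iterating from $\Delta_k\le w_k+w_*$ gives

$$
\Delta_\ell\le e^{CX_{\ell-1}}\Big[(\lambda\mathcal Q)^{\ell-k}(w_k+w_*)+C\sum_{i=k}^{\ell-1}b_i\,(\lambda\mathcal Q)^{\ell-i}w_*\Big].
$$

The bracket is PD, so its supremum is its value at $o$. Multiply by $g$ and sum over $k\le\ell\le L$. By (14) and the bound $g(\mathcal Gw_*)(o)\le M\epsilon\le\eta$,

$$
X_L\le e^{CX_{L-1}}\big(2\eta+C\eta X_{L-1}\big).
$$

For small $\eta$, induction gives $X_L\le4\eta$ for all $L$. Thus $c_\ell\to c_*\in(0,1)$ and $\sum_\ell|\lambda_\ell-\lambda|<\infty$. It follows that $\Pi_\ell/\lambda^\ell$ has a finite positive limit. It also follows that the coefficients $\varkappa_\ell$ in (8) are eventually bounded above and below.

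Rewrite (8) as

$$
\frac{\Pi_{\ell+1}}{d_{\ell+1}}-\frac{\Pi_\ell}{d_\ell}=\frac{\Pi_\ell\,\varkappa_\ell}{1-\varkappa_\ell d_\ell}.
$$

If $\lambda<1$, then $d_\ell\le\Pi_\ell\to0$ and the positive increments are summable. This proves the first claim.

If $\lambda=1$, the increments are bounded below, so $d_\ell\to0$. Then $\varkappa_\ell\to c_*F''(c_*)/(2F'(c_*))$. Averaging the increments proves the second claim. ∎

**Proof of Theorem 1(b).** Take $t_0=-2/h$, and $t_\ell=t(\lambda)$ for $\ell\ge1$. In (7) we then have $\nu_0\le h$ for every input. Hence $g(\mathcal Gw_1)(o)\le CghG_n\le C\epsilon$, and Lemma 3 applies with $k=1$. ∎

### C.3 The Same Tuning in Every Block

Now take $t_\ell\equiv t(\lambda)$, and suppose that $G_n$ is bounded by a fixed number. By (13), $t(\lambda)\le C'h^\zeta$, where constants $C'$ may depend on that bound.

Since $F'\le1$ and $c\le F(c)$, (5) gives

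$$
\bar w_\ell\le(1+C'h^\zeta)\,w_\ell+Ch\delta.
$$

Lemma 1 gives $S(\bar w_\ell)\le C/T$. Let $k=\lceil h^{-\zeta}\rceil$, so that $(1+C'h^\zeta)^k$ is bounded. Starting from (7), we obtain for every input

$$
w_k\le C'\Big[\mathcal Q^k\delta+h\sum_{i=1}^k\mathcal Q^i\delta+\frac kT\Big].
$$

The last term appears only for softmax attention. Since $\zeta\ge\frac12$, we have $g\le h^{\zeta-1}\le k$. Therefore

$$
g(\mathcal Gw_k)(o)\le C'\Big[k\sum_{j\ge0}\lambda^jq_{k+j}+h^\zeta\sum_{i=1}^k\sum_{j\ge0}\lambda^jq_{i+j}+\frac{k^2n}{T}\Big].\tag{15}
$$

**Proof of Theorem 2(b).** In this proof, constants may depend on $P$. For small $h$, the construction in C.1 applies to every $n\in[1,\infty]$, that is, to every $\lambda\in[1/e,1]$.

The last term of (15) is absent. The other two are at most a constant times $\sum_{j\ge k}jq_j+h^\zeta B_\infty$, which tends to zero with $h$. So Lemma 3 applies to every input and every $\lambda$.

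Set $t_c=t(1)$. Then $t_c\asymp h^\zeta$ by (13). Since $F''(c_*)\asymp h^{\zeta-1}$, Lemma 3 gives the stated limit of $Ld_L$.

It remains to relate $t$ to $\lambda$. Take $1/e\le\lambda'<\lambda\le1$, with stationary profiles $w',w$ and Green operators $\mathcal G',\mathcal G$. Subtracting the stationary equations gives

$$
w-w'=\mathcal G'\big[(\lambda-\lambda')\mathcal Qw+R_\lambda(w)-R_{\lambda'}(w')\big].
$$

On nonnegative functions, $\mathcal G'\le\mathcal G$. Lemma 2 and the bounds defining $\mathcal K$ thus give

$$
\|w-w'\|_\infty\le Ch\big(h^{\zeta-1}\|w-w'\|_\infty+\lambda-\lambda'\big).
$$

For small $h$, this implies $\|w-w'\|_\infty\le Ch(\lambda-\lambda')$. Between the two stationary correlations, $F''\le Ch^{\zeta-1}$. Hence (12) yields

$$
t(\lambda)-t(\lambda')=\big(1+O(h^\zeta)\big)\Big(\frac1{\lambda'}-\frac1\lambda\Big).
$$

So $t(\lambda)$ is continuous and increasing, with $t_c-t(\lambda)\asymp1-\lambda\asymp1/n$. As $h\to0$, we have $t(1/e)\to1-e<-1$. Every $t\in[-1,t_c)$ therefore equals some $t(\lambda)$, and Lemma 3 gives $\xi=n\asymp1/(t_c-t)$. ∎

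**Proof of Theorem 3.** For uniform $P$ on $T$ tokens, $q_j=T^{-1}+(1-T^{-1})(1-a)^j$. Thus

$$
G_n\asymp1+\frac nT,
\qquad
B_n\asymp1+\frac{n^2}{T},
\qquad
\Psi_n\asymp1+\min\Big\{\frac{n^2}{T},\ \frac{n^{1+\zeta}}{T^\zeta}\Big\}.
$$

For small $h$, Theorem 1 gives the formula for $\xi_{\max}$.

For the last assertion, take $n=\kappa(T/h^\zeta)^{1/2}$ with a small constant $\kappa$, so that $h^\zeta\Psi_n\le\epsilon$. At fixed $h$, we have $n/T\to0$ as $T\to\infty$. Hence $G_n\le C$ for large $T$.

The upper limit of (15) as $T\to\infty$ is at most $C\big(k(1-a)^k+h^\zeta\big)$. This is less than $\eta$ for all $h\le h_0$ if $h_0$ is small. For large $T$, Lemma 3 then gives $\xi=n$ on every input. ∎

## D Return Probabilities and Exponents

Suppose that $q_j\asymp(j+1)^{-D/2}$. For $n\ge2$,

$$
G_n\asymp\begin{cases}n^{1-D/2},&D<2,\\ \log n,&D=2,\\ 1,&D>2,\end{cases}
\qquad
B_n\asymp\begin{cases}n^{2-D/2},&D<4,\\ \log n,&D=4,\\ 1,&D>4.\end{cases}
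$$

Solving $h^\zeta G_n^{\zeta-1}B_n\asymp1$ and applying Theorem 1 gives the finite entries of Table 1. The last row is Theorem 2(b).

For windows and Cayley graphs, we use the following consequence of the theorems of Gromov and Varopoulos (see Woess, 2000). Consider a lazy symmetric random walk whose finite support generates a group. If the group has polynomial growth of degree $D$, its return probabilities are of order $j^{-D/2}$. Otherwise they decay faster than every power of $j$.

Finally, let $P$ on $\mathbb Z$ be comparable to $(1+|r|)^{-\gamma}$, either on all of $\mathbb Z$ or on a half-line that supports it. Then $(P*\check P)(r)\asymp(1+|r|)^{-\gamma}$. For $1<\gamma<3$ and $|\theta|\le\pi$,

$$
1-|\widehat P(\theta)|^2=\sum_r(P*\check P)(r)(1-\cos r\theta)\asymp|\theta|^{\gamma-1}.
$$

Fourier inversion gives $q_j\asymp(j+1)^{-1/(\gamma-1)}$. For $\gamma\ge3$, the same sum is $O(|\theta|)$, so $q_j\gtrsim1/(j+1)$. Hence $B_\infty<\infty$ exactly when $\gamma<3/2$.
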